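\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\bi{{\bf i}}
\def\bv{{\bf v}}
\def\bc{{\bf c}}
\def\bx{{\bf x}}
\def\be{{\bf e}}
\def\rea{\mathbb{R}}
\def\calo{{\mathcal O}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\adj}{adj}

\title{A Globally Exponentially Convergent Position and Resistance Observer for Saturated IPMSMs Motoring on the Convex Hull of the Flux Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global position observers available for the interior permanent magnet synchronous motor (IPMSM) assume linear magnetics and a known stator resistance. If the resistance is unknown, the motor is not even observable. We remove both assumptions, without signal injection or a mechanical model. The flux map may be any known $C^2$ function, provided that the operating points are \emph{exposed}, that is, nondegenerate extreme points of the convex hull of the flux locus. We show that at most two exposed solutions making a full turn can share the same currents and voltages. Under an explicit motoring condition, the true resistance is the \emph{least} one compatible with the convexified model, and is given in closed form. For bounded, persistently rotating and motoring operation we obtain an observer of order fourteen whose flux, position and resistance estimates converge from all initial conditions, with an assignable asymptotic exponential rate. For the unsaturated IPMSM, exposedness means that the active flux exceeds half the magnet flux. Below this threshold, distinct steady states with positive mechanical power are indistinguishable.
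\end{abstract}

\section{Introduction}

A sensorless drive must recover the rotor angle from the stator currents and voltages. Model-based schemes integrate Faraday's law and correct the result with a magnetic model, and both ingredients cause difficulties. The winding resistance varies with temperature, and the effect of an error in it grows as the speed falls. The iron of an IPMSM saturates, so its flux is a tabulated nonlinear function of the current, with no algebraic structure to exploit.

Most of the global theory sets these difficulties aside. For the surface-mounted motor, the gradient observer of \cite{ORTetalTCST} was made global by convexification in \cite{MALetal}, and an unknown magnet flux was treated in \cite{BERPRA}. The recent algebraic observers of \cite{YIetal26} reconstruct the flux of this motor in finite time when all parameters are known. For salient rotors, global designs are proposed in \cite{MALPRA,ORTetal} and a local adaptive one in \cite{VERetal}. Our starting point is the work of Yi, Ortega, Choi and Nam \cite{YIetal}, who use a ``virtual'' invariant manifold to bring Kreisselmeier's regression extension (KRE) \cite{KRE} to the IPMSM. Their design requires the resistance and constant inductances. Saturation is usually handled by linearization \cite{HINetal,VARPEL}, or as a perturbation that leaves a steady-state error \cite{BERPRA20}.

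An unknown resistance raises an obstacle of a different kind. In the work closest to ours, Bernard and Praly \cite{BERPRAtac} show that position and resistance are not jointly observable. For the unsaturated, non-salient motor, with speed and $d$-axis current not identically zero, they bound the number of indistinguishable solutions by six. In steady state they find two, told apart by the sign of the $q$-axis current. Their estimator minimizes a scalar criterion that may have several zeros. Other results for that motor inject a signal and obtain regional practical stability \cite{BOSetal}, or cancel the resistance when the speed and load are constant and $i_d=0$ \cite{ZHOetal}. We know of no observer that is proved to converge globally to the true position and resistance of a salient or saturated motor without injection.

We give one, based on a convexity property. For each current, replace the curve of possible fluxes by its convex hull. The pairs of flux and resistance compatible with the data then form a convex set. Suppose that the motor turns and operates at exposed points of the hull. We prove that it sits at one of the two \emph{ends} of this set, and at the lower end when it is motoring (Proposition~\ref{prop:1}). A gradient estimator with leakage is drawn to that end, and a KRE stage removes the bias due to the leakage (Proposition~\ref{prop:2}). A variant of higher order needs no small adaptation gain (Proposition~\ref{prop:3}).

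Section~\ref{sec5} examines the hypotheses. Exposedness holds for the unsaturated IPMSM with $L_d\le L_q$ whenever $i_d\le0$, whatever the saliency. For a saturated machine it holds near every nondegenerate point of maximum torque per ampere (MTPA). We also show that neither exposedness nor knowledge of the operating mode can simply be dropped.

\begin{center}
\fbox{\small
\begin{tabular}{ll}
\multicolumn{2}{c}{\bf Nomenclature}\\[2pt]
$\bv,\bi,\lambda\in\rea^2$ & Stator voltage, current and flux in the $\alpha\beta$ frame\\
$\theta\in\mathbb S$, $R$ & Electrical rotor angle, stator resistance\\
$\bc(\theta)$, $J$ & $\col(\cos\theta,\sin\theta)$, rotation by $\pi/2$\\
$i_d$, $i_q$ & $\bi^\top\bc(\theta)$, $\bi^\top J\bc(\theta)$\\
$\be_1,\be_2$ & Canonical basis of $\rea^2$\\
$r_+$, $r_-$ & $\max\{r,0\}$, $\max\{-r,0\}$\\
$\|f\|_t$ & $\mathcal L_2$ norm of $f$ on the window $[t-T,t]$\\
$\sat_\epsilon$ & Projection on the closed ball of radius $\epsilon$ about $0$
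\end{tabular}}
\end{center}

\section{Motor Model and Observer Problem Formulation}
\label{sec2}

We consider the electrical model
\begin{equation}
\label{model}
\dot\lambda=\bv-R\bi,\qquad \lambda=\Lambda(\bi,\theta).
\end{equation}
The \emph{flux map} $\Lambda:\rea^2\times\mathbb S\to\rea^2$ is known and of class $C^2$. It may include saturation, cross-saturation and spatial harmonics. The constant $R\in(0,R_{\max}]$ is \emph{unknown}, and the bound $R_{\max}$ enters only in the tuning. No equation is assumed for $\theta$.

The \emph{unsaturated IPMSM} of \cite{ORTetal,YIetal} is the special case
\begin{equation}
\label{lin}
\Lambda(\bi,\theta)=L_q\bi+\bx,\qquad \bx:=(\psi_m+L_0i_d)\,\bc(\theta),
\end{equation}
where $\psi_m>0$ is the magnet flux, $L_0:=L_d-L_q$, and $\bx$ is the active flux.

For each current we define the \emph{flux locus}, its convex hull and its support function,
$$
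\Gamma(\bi):=\{\Lambda(\bi,\vartheta):\vartheta\in\mathbb S\},\qquad
K(\bi):=\operatorname{conv}\Gamma(\bi),\qquad
h(n,\bi):=\max_{\vartheta\in\mathbb S}\,n^\top\Lambda(\bi,\vartheta).
$$
All three can be computed off-line.

\medskip
\noindent{\bf Observer Design Problem.} Find a system $\dot\eta=F(\eta,\bi,\bv)$ of finite dimension, with outputs $\hat\lambda$, $\hat\theta$, $\hat R$ and not involving $R$, such that the three estimation errors tend to zero exponentially from every initial condition. \hfill$\square$

\section{Assumptions and Preliminary Results}
\label{sec3}

The locus need not be convex, and it may intersect itself. We only constrain the position of the operating point on it.

\begin{definition}
\label{def:1}
A point $(\bi,\theta)$ is \emph{exposed} if $\partial_\theta\Lambda(\bi,\theta)\ne0$ and there are a unit vector $\nu$ and a constant $\kappa>0$ such that
\begin{equation}
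\label{exposed}
\nu^\top\big[\Lambda(\bi,\theta)-\Lambda(\bi,\vartheta)\big]\ \ge\ \kappa\,|\bc(\theta)-\bc(\vartheta)|^2\qquad\forall\vartheta\in\mathbb S.
\end{equation}
\end{definition}

Such a $\nu$ is orthogonal to $\partial_\theta\Lambda$, and $-\nu$ violates \eqref{exposed}. Hence $\nu$ is unique, and we call it the \emph{normal}. The flux $\Lambda(\bi,\theta)$ is the only maximizer of $\nu^\top(\cdot)$ on $K(\bi)$. For the surface-mounted motor every point is exposed and $\nu=\bc(\theta)$. Along a trajectory we write $\nu(t)$. This signal is not measured.

\begin{assumption}
\label{ass:1}
(\emph{Exposed operation}) The point $(\bi(t),\theta(t))$ stays in a known compact set $\calo$ of exposed points, with a common constant $\kappa$.
\end{assumption}

\begin{assumption}
\label{ass:2}
(\emph{Bounded rates}) The signals $\bi$ and $\theta$ are globally Lipschitz in time.
\end{assumption}

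\begin{assumption}
\label{ass:3}
(\emph{Rotation and motoring}) There are $T>0$ and $q_{\min}>0$ such that, in every time interval of length $T$:
\begin{itemize}
\item[(a)] the normal $\nu$ takes every value on the unit circle;
\item[(b)] there are instants $t^-,t^+$, in either order, with $\nu(t^\pm)=\pm\be_1$ and
$\displaystyle\int_{t^-}^{t^+}\bi_1\,ds\ge q_{\min}$.
\end{itemize}
\end{assumption}

\begin{remark}
\label{rem:1}
{\bf (i)} Assumption~\ref{ass:3}(b) says that, during one half-turn, the charge through the $\alpha$ winding has the sign of the flux swing. In a steady state of \eqref{lin} this is equivalent to positive mechanical power (Section~\ref{sec5}). No sign condition is imposed at other times, so the motor may also stop, brake or reverse within the window.

\noindent{\bf (ii)} Rotation cannot be replaced by the excitation hypothesis of \cite{ORTetal,YIetal}, even if $R$ is known. By \cite[Proposition 2]{ORTetal}, that hypothesis holds at standstill under a rotating probing current. There, $\theta$ and $\theta+\pi$ give fluxes \eqref{lin} that differ by a constant, hence the same voltages.
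\end{remark}

We call \emph{data} the map $\Lambda$, the set $\calo$, the constants in the three assumptions, and $R_{\max}$. We put $\bar\imath:=\max_\calo|\bi|$. The letter $C$ denotes positive constants that may change from line to line. They depend only on the data and on the gains $\gamma$ and $a$ introduced below.

The first lemma gives a linear regression for $\lambda$ whose perturbation has a known sign and is of second order.

\begin{lemma}
\label{lem:1}
Under Assumption~\ref{ass:1}, the following hold for $(\bi,\theta)\in\calo$ and $\lambda=\Lambda(\bi,\theta)$.

\noindent{\bf (i)} For every $n\in\rea^2$,
\begin{equation}
\label{reg}
h(n,\bi)=n^\top\lambda+d,\qquad 0\le d\le C|n-\nu|^2.
\end{equation}

\noindent{\bf (ii)} There are globally Lipschitz maps $\mathcal N,\mathcal C$ from $\rea^2\times\rea^2$ to the closed unit disc, determined by $\Lambda$ and $\calo$, such that $\mathcal N(\lambda,\bi)=\nu$ and $\mathcal C(\lambda,\bi)=\bc(\theta)$.
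\end{lemma}

\begin{proof}
(i) Clearly $d\ge0$. With $r=|\bc(\theta)-\bc(\vartheta)|$, inequality \eqref{exposed} gives
$$
n^\top[\Lambda(\bi,\vartheta)-\lambda]\le-\kappa r^2+C|n-\nu|r\le C|n-\nu|^2 .
$$

(ii) The ratio $|\Lambda(\bi,\theta)-\Lambda(\bi,\vartheta)|/|\bc(\theta)-\bc(\vartheta)|$ extends continuously to $\calo\times\mathbb S$, with value $|\partial_\theta\Lambda|$ at $\vartheta=\theta$. It is positive by Definition~\ref{def:1}, hence bounded away from zero. For two points of $\calo$ this gives
$$
|\bc(\theta)-\bc(\theta')|\le C|\Lambda(\bi,\theta)-\Lambda(\bi,\theta')|\le C\big(|\lambda-\lambda'|+|\bi-\bi'|\big).
$$
Next, $\nu=\pm J\partial_\theta\Lambda/|\partial_\theta\Lambda|$. The subsets of $\calo$ on which each sign occurs are disjoint and, since $\kappa$ is common, compact. So $\nu$ is Lipschitz on $\calo$. Thus $\bc(\theta)$ and $\nu$ are Lipschitz functions of $(\lambda,\bi)$ on the image of $\calo$. Extend each component $f$, of Lipschitz constant $L$, by McShane's formula $x\mapsto\min_{x'}\{f(x')+L|x-x'|\}$, and project on the unit disc.
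\end{proof}

The second lemma is a \emph{one-sided} persistency of excitation property. If the resistance is not overestimated, every error shows up as an outward displacement of the flux.

\begin{lemma}
\label{lem:2}
Under Assumptions~\ref{ass:1}--\ref{ass:3} there is $\delta>0$, depending only on the data, with the following property. For all $t\ge T$, $e\in\rea^2$ and $\rho\le0$, the function
$$
f(s):=\nu(s)^\top\Big(e+\rho\int_s^t\bi\Big)
$$
satisfies $\|f_+\|_t\ge\delta\,(|e|+|\rho|)$.
\end{lemma}

\begin{proof}
Let $f_{\max}$ be the maximum of $f$ on $[t-T,t]$. Assumption~\ref{ass:3}(b) gives
$$
2f_{\max}\ge f(t^+)+f(t^-)=-\rho\int_{t^-}^{t^+}\bi_1\ge|\rho|\,q_{\min}.
$$
At an instant where $\nu^\top e=|e|$ we get $|e|\le f_{\max}+|\rho|\,\bar\imath\,T$. Hence $|e|+|\rho|\le Cf_{\max}$. By Lemma~\ref{lem:1}(ii) and Assumption~\ref{ass:2}, $\nu$ is Lipschitz in time. So $f$ is Lipschitz on the window, with constant $C(|e|+|\rho|)\le Cf_{\max}$. Therefore $f\ge f_{\max}/2$ on a subinterval whose length is bounded below in terms of the data.
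\end{proof}

\section{Main Result}
\label{sec4}

\subsection{The least feasible resistance}

Fix the signals $\bv$ and $\bi$ on an interval, with $\bi$ continuous. A \emph{candidate} is a pair $(\lambda',R')$ with $R'\in\rea$ and $\dot\lambda'=\bv-R'\bi$. It is
\begin{itemize}
\item \emph{feasible} if $\lambda'(s)\in K(\bi(s))$ for all $s$;
\item a \emph{solution} if $\lambda'(s)\in\Gamma(\bi(s))$ for all $s$;
\item a \emph{turning solution} if $\lambda'=\Lambda(\bi,\theta')$, where the points $(\bi(s),\theta'(s))$ are exposed and their normals cover the unit circle.
\end{itemize}
Solutions cannot be distinguished from one another by the measurements. They are all feasible, and the feasible candidates form a convex subset of a three-dimensional affine space.

\begin{proposition}
\label{prop:1}
{\bf (i)} Let $(\lambda,R)$ be a turning solution on an interval where $\bi\not\equiv0$. Then it is the only feasible candidate with resistance $R$, and $R$ is either the least or the greatest resistance of a feasible candidate. In particular, there are at most two turning solutions.

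\noindent{\bf (ii)} Under Assumptions~\ref{ass:1}--\ref{ass:3}, on each window $I=[t-T,t]$, $t\ge T$, every feasible candidate other than the true one has $R'>R$. Moreover,
\begin{align}
R&=\max_{s,s'\in I}\ \frac{\int_s^{s'}\bv_1-h(\be_1,\bi(s'))-h(-\be_1,\bi(s))}{\max\big\{q_{\min},\ \int_s^{s'}\bi_1\big\}},\label{formR}\\
\lambda_j(t)&=\min_{s\in I}\ \Big\{h(\be_j,\bi(s))+\int_s^t(\bv_j-R\,\bi_j)\Big\},\qquad j=1,2.\label{formL}
\end{align}
\end{proposition}

\begin{proof}
(i) A candidate with resistance $R$ has flux $\lambda+e$ with $e$ constant. If it is feasible, then $\nu(s)^\top e\le0$ for all $s$. The normals cover the circle, so $e=0$.

Suppose now that $(\lambda',R')$ and $(\lambda'',R'')$ are feasible and $R'<R<R''$. A strict convex combination of the two has resistance $R$. It is feasible, so its flux is $\lambda$. Since $\lambda(s)$ is the only maximizer of $\nu(s)^\top(\cdot)$ on $K(\bi(s))$, it follows that $\lambda'=\lambda''=\lambda$. Differentiating gives $(R'-R)\bi\equiv0$, a contradiction.

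(ii) A candidate satisfies $\lambda'(s)-\lambda(s)=e+\rho\int_s^t\bi$, where $e=\lambda'(t)-\lambda(t)$ and $\rho=R'-R$. If it is feasible, the function $f$ of Lemma~\ref{lem:2} is nonpositive. So $\rho\le0$ forces $e=0$ and $\rho=0$.

Let $d^n(s):=h(n,\bi(s))-n^\top\lambda(s)$. This gap is nonnegative and vanishes when $\nu(s)=n$. By \eqref{model}, the numerator in \eqref{formR} equals
$$
R\int_s^{s'}\bi_1-d^{\be_1}(s')-d^{-\be_1}(s).
$$
Since $R>0$, the quotient is at most $R$, with equality at $(s,s')=(t^-,t^+)$. Finally, the expression minimized in \eqref{formL} equals $\lambda_j(t)+d^{\be_j}(s)$.
\end{proof}

\begin{remark}
{\bf (i)} Part (i) allows arbitrary variations of speed and current. It counts turning solutions only, whereas the bound six of \cite{BERPRAtac} counts all solutions of the non-salient model. Part (ii) compares the true solution with all others, turning or not.

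\noindent{\bf (ii)} Formula \eqref{formR} is globally robust. Uniform errors $\delta_\Lambda$ in the flux map and $\delta_v$ in the voltage change its value by at most $(2\delta_\Lambda+T\delta_v)/q_{\min}$. For known $R$, formula \eqref{formL} is related to the established practice of limiting the flux integrator \cite{HUWU}.
\end{remark}

\subsection{An observer of order fourteen}

Formulas \eqref{formR} and \eqref{formL} require a whole window of measurements. To obtain a finite-dimensional observer we put $\chi:=\col(\lambda,R)$, so that
$$
\dot\chi=A\chi+b,\qquad A:=\begin{bmatrix}0_{2\times2}&-\bi\\0_{1\times2}&0\end{bmatrix},\qquad b:=\col(\bv,0).
$$
The observer has two stages. The first produces a coarse estimate $\bar\chi=\col(\bar\lambda,\bar R)$, and the second the final estimate $\hat\chi=\col(\hat\lambda,\hat R)$.

\medskip
\noindent\emph{Flux, position and resistance observer}
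\begin{equation}
\label{coarse}
\left.\begin{aligned}
w&=\bar\lambda-\Pi_{K(\bi)}(\bar\lambda)\\
\dot q&=-\ell q+\bi\\
\dot{\bar R}&=g\,(\gamma\,q^\top w-\sigma\bar R)\\
\dot{\bar\lambda}&=\bv-\bar R\,\bi-\gamma w-q\,\dot{\bar R}
\end{aligned}\quad\right\}\ \text{(Coarse stage)}
\end{equation}
\begin{equation}
\label{KRE}
\left.\begin{aligned}
\dot Q&=-aQ-A^\top Q-QA+\Phi\Phi^\top\\
\dot Y&=-aY-A^\top Y+Qb+\Phi\,h(\hat n,\bi)\\
\hat\chi&=\bar\chi+\sat_\epsilon\Big(\frac{\adj(Q)\,(Y-Q\bar\chi)}{\max\{\det Q,\epsilon\}}\Big)
\end{aligned}\quad\right\}\ \text{(KRE stage)}
\end{equation}
Here $\Pi_{K}$ is the Euclidean projection on $K$, $q\in\rea^2$, $Y\in\rea^3$, and $Q\in\rea^{3\times3}$ is symmetric. The regressor is $\Phi:=\col(\hat n,0)$ with $\hat n:=\mathcal N(\hat\lambda,\bi)$. The position estimate $\hat\theta$ is the argument of $\mathcal C(\hat\lambda,\bi)$, taken as zero if this vector vanishes. \hfill$\square$

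\begin{proposition}
\label{prop:2}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold, and fix \emph{any} $\gamma>0$ and $a>0$. There are $\epsilon_0,c_0\in(0,1]$, depending only on $\gamma$, $a$ and the data, such that the following is true whenever
\begin{equation}
\label{tuning}
0<\epsilon\le\epsilon_0,\qquad 0<\sigma\le c_0\epsilon^2,\qquad 0<\ell\le c_0\sigma,\qquad 0<g\le c_0\ell^2 .
\end{equation}
From every initial condition, the state of \eqref{coarse}, \eqref{KRE} is bounded and
$$
|\hat\lambda(t)-\lambda(t)|+|\hat R(t)-R|+|\hat\theta(t)-\theta(t)|\le C_0\,e^{-at/2}\qquad\forall t\ge0 .
$$
The angle error is measured on $\mathbb S$, and $C_0$ depends on the solution and on the tuning.
\end{proposition}

\begin{proof}
The signal $q$ is bounded, and $w$ is $1$-Lipschitz in $\bar\lambda$ and continuous in $\bi$. So \eqref{coarse} is forward complete. Put $e:=\bar\lambda-\lambda$ and $\rho:=\bar R-R$. Then
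\begin{equation}
\label{err}
\dot e=-\rho\,\bi-\gamma w-q\dot\rho,\qquad \dot\rho=g\big(\gamma q^\top w-\sigma(\rho+R)\big).
\end{equation}
The true flux lies in $K(\bi)$, and $K(\bi)$ lies in the half-plane $\nu^\top(\cdot-\lambda)\le0$. The properties of the projection therefore give
\begin{equation}
\label{proj}
w^\top e\ge|w|^2,\qquad \nu^\top e\le|w|\le|e| .
\end{equation}
Recall that $C$ never depends on $c_0,\epsilon,\sigma,\ell,g$ or the initial conditions. We decrease $c_0$ and $\epsilon_0$ finitely many times below.

\medskip
\noindent\emph{Step 1: an estimate over one window.}
After a finite time $t_0$ we have $1+|q|\le\bar q:=1+2\bar\imath/\ell$. By \eqref{tuning}, $g\bar q^2\le Cc_0$. Hence
\begin{equation}
\label{slow}
\bar q\,|\dot\rho|\le Cc_0\big(|w|+\sigma|\rho|+\sigma\big).
\end{equation}
Fix $t\ge t_0+T$ and let $D:=\|w\|_t+\sigma|\rho(t)|+\sigma$. Gronwall's inequality, applied backwards to \eqref{slow}, gives $|\rho(s)|\le C(|\rho(t)|+\|w\|_t+\sigma)$ on $[t-T,t]$. Integrating \eqref{slow} then yields $\bar q\int_{t-T}^t|\dot\rho|\le CD$. By \eqref{err}, for $s\in[t-T,t]$,
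$$
\Big|e(s)-e(t)-\rho(t)\int_s^t\bi\Big|=\Big|\int_s^t\big[(\rho-\rho(t))\,\bi+\gamma w+q\dot\rho\big]\Big|\le CD .
$$
Since $\nu^\top e\le|w|$, it follows that
$$
\nu(s)^\top\Big(e(t)-\rho_-(t)\int_s^t\bi\Big)\le|w(s)|+CD+C\rho_+(t).
$$
Lemma~\ref{lem:2}, applied to the pair $(e(t),-\rho_-(t))$, gives $|e|+\rho_-\le C(D+\rho_+)$ at time $t$. For small $c_0$ the term $C\sigma\rho_-$ can be absorbed on the left. As $\rho_+$ and $\rho_-$ are never both positive, we conclude that
\begin{equation}
\label{window}
|e|\le C\big(\|w\|_t+|\rho|+\sigma\big),\qquad \rho_-\le C\big(\|w\|_t+\sigma\big).
\end{equation}

\noindent\emph{Step 2: the leakage selects the least feasible resistance.}
Let $z:=e+\rho q$, so that $\dot z=-\gamma w-\ell\rho q$, and define
$$
V:=\frac12|z|^2+\frac{\rho^2}{2g},\qquad U:=\frac\gamma T\int_{t-T}^t(s-t+T)\,|w(s)|^2ds .
$$
Then $0\le U\le\gamma\|w\|_t^2$ and $\dot U=\gamma|w|^2-\frac\gamma T\|w\|_t^2$. Using \eqref{proj},
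\begin{align*}
\dot V&=-\gamma w^\top e+\ell(e-z)^\top z-\sigma\rho^2-\sigma R\rho\\
&\le-\gamma|w|^2+\frac\ell2|e|^2-\frac\ell2|z|^2-\sigma\rho^2+\sigma R\rho_- .
\end{align*}
Both positive terms are controlled by \eqref{window}. For small $c_0$, by \eqref{tuning} and Young's inequality,
\begin{align*}
\dot V+\dot U&\le-\frac\gamma T\|w\|_t^2-\frac\ell2|z|^2-\sigma\rho^2+C\ell\big(\|w\|_t^2+\rho^2+\sigma^2\big)+C\sigma\big(\|w\|_t+\sigma\big)\\
&\le-\frac\gamma{2T}\|w\|_t^2-\frac\ell2|z|^2-\frac\sigma2\rho^2+C\sigma^2\\
&\le-\sigma g\,(V+U)+C\sigma^2 .
\end{align*}
The last line uses $\sigma g\le\min\{\ell,1/(2T)\}$. Thus $\limsup(V+U)\le C\sigma/g$, and so $\limsup\rho^2\le C\sigma$.

For the flux error take $W:=\frac12|e|^2+U$. From \eqref{err}, \eqref{proj} and \eqref{slow},
$$
\dot W\le-\frac\gamma T\|w\|_t^2+Cc_0|e|^2+C|e|\big(|\rho|+\sigma\big).
$$
By \eqref{window}, $W\le C(\|w\|_t^2+\rho^2+\sigma^2)$. For small $c_0$ we obtain $\dot W\le-W/C+C(\rho^2+\sigma^2)$, whence $\limsup|e|^2\le C\sigma$. Since $\sigma\le c_0\epsilon^2$, a last reduction of $c_0$ gives a time $t_1$ such that
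\begin{equation}
\label{entry}
|\bar\chi(t)-\chi(t)|\le\epsilon\qquad\forall t\ge t_1 .
\end{equation}

\noindent\emph{Step 3: the KRE stage removes the bias.}
This step uses only \eqref{entry}. Put $\tilde\chi:=\hat\chi-\chi$. By Lemma~\ref{lem:1},
\begin{equation}
\label{dquad}
h(\hat n,\bi)=\Phi^\top\chi+d,\qquad 0\le d\le C\min\{1,|\tilde\chi|^2\}.
\end{equation}
Define $\xi:=Y-Q\chi$. A direct computation from \eqref{KRE} gives
\begin{equation}
\label{xi}
\dot\xi=-a\xi-A^\top\xi+\Phi\,d .
\end{equation}
The transition matrix of \eqref{xi} from $s$ to $t\ge s$ is $e^{-a(t-s)}\Psi(s,t)^\top$, where
$$
\Psi(s,t):=\begin{bmatrix}I_2&\int_s^t\bi\\0&1\end{bmatrix},\qquad |\Psi(s,t)|\le1+\bar\imath\,(t-s)\le Ce^{a(t-s)/4}.
$$
In the same way,
\begin{equation}
\label{Q}
Q(t)=e^{-at}\Psi(0,t)^\top Q(0)\Psi(0,t)+\int_0^te^{-a(t-s)}\Psi(s,t)^\top\Phi(s)\Phi(s)^\top\Psi(s,t)\,ds .
\end{equation}
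Since $\Phi$ and $d$ are bounded, $Q$, $\xi$ and $Y$ are defined for all $t\ge0$ and bounded.

For $t\ge t_1$, the saturation and \eqref{entry} give $|\tilde\chi|\le2\epsilon$, hence $|\hat n-\nu|\le C\epsilon$. Let $\mu\in\rea^3$. Lemma~\ref{lem:2}, applied to $\mu$ or to $-\mu$, shows that for $t\ge t_1+T$ and small $\epsilon_0$,
$$
\|\Phi^\top\Psi(\cdot,t)\mu\|_t\ge(\delta-C\epsilon)|\mu|\ge\tfrac12\delta|\mu| .
$$
So the integral in \eqref{Q} is at least $2\beta I_3$, with $\beta:=e^{-aT}\delta^2/8$. The other term in \eqref{Q} tends to zero. Therefore $Q\ge\beta I_3$ after some time $t_2\ge t_1+T$, and we may take $t_2=t_1+T$ if $Q(0)=0$.

Let $\epsilon_0\le\beta^3$. For $t\ge t_2$, the estimate $\hat\chi$ is then the projection of $Q^{-1}Y=\chi+Q^{-1}\xi$ on the ball of radius $\epsilon$ about $\bar\chi$. This ball contains $\chi$, so $|\tilde\chi|\le|\xi|/\beta$. Together with $|\tilde\chi|\le2\epsilon$ and \eqref{dquad}, this gives $d\le C\epsilon|\xi|$. By \eqref{xi},
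$$
|\xi(t)|\le Ce^{-3a(t-t_2)/4}|\xi(t_2)|+C\epsilon\int_{t_2}^te^{-3a(t-s)/4}|\xi(s)|\,ds .
$$
If $C\epsilon_0\le a/4$, Gronwall's inequality yields
\begin{equation}
\label{rate}
|\tilde\chi(t)|\le C\,|\xi(t_2)|\,e^{-a(t-t_2)/2}\qquad\forall t\ge t_2 .
\end{equation}
Finally, $|\hat\theta-\theta|\le\pi|\mathcal C(\hat\lambda,\bi)-\bc(\theta)|\le C|\tilde\chi|$, and $\tilde\chi$ is bounded on $[0,t_2]$.
\end{proof}

\begin{remark}
The components of the observer have known origins.

\noindent{\bf (i)} Correcting the flux only outside a convex set is the idea of \cite{MALetal}; see also \cite{MALPRA}. The filter $q$ and the term $q\dot{\bar R}$ are modelled on the adaptive observer of \cite{ZHA}. The term $\sigma\bar R$ is the $\sigma$-modification of \cite{IOAKOK}, which here plays an unusual role. For $\sigma=0$ every feasible candidate solves \eqref{coarse}, so it is the leakage that resolves the ambiguity.

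\noindent{\bf (ii)} The relation $Y=Q\chi+\xi$ is the virtual invariant manifold of \cite{YIetal}. Its perturbation is linear in the estimation error there and quadratic here, which is why any rate $a$ can be accommodated. The filters in \eqref{KRE} are those of an information filter with forgetting; compare \cite{YIetal26}. Guarding a linearized filter with a global auxiliary estimate is in the spirit of \cite{JOHFOS}.
\end{remark}

\subsection{Removing the small adaptation gain}

Proposition~\ref{prop:2} assigns the rate after the time $t_2$, but the conservative tuning \eqref{tuning} may make $t_2$ large. If $T$ and $q_{\min}$ are known, this can be avoided at the price of a higher order, by evaluating \eqref{formR} and \eqref{formL} with linear filters.

Take an integer $M\ge1$ and put $\alpha:=M/T$. For $k=1,\dots,M$ and $n\in\{\be_1,-\be_1,\be_2\}$, let
\begin{equation}
\label{chain}
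\dot q_k=\alpha(q_{k-1}-q_k)+\bi,\qquad \dot y^n_k=\alpha(y^n_{k-1}-y^n_k)+n^\top\bv,
\end{equation}
with $q_0:=0$ and $y_0^n:=h(n,\bi)$. With $k,l$ ranging over $0,\dots,M$, define
\begin{equation}
\label{fast}
\bar R:=\max_{k,l}\frac{-y_k^{\be_1}-y_l^{-\be_1}}{\max\{q_{\min},\,\be_1^\top(q_l-q_k)\}},\qquad
\bar\lambda_j:=\min_k\big\{y_k^{\be_j}-\bar R\,\be_j^\top q_k\big\}.
\end{equation}

\begin{proposition}
\label{prop:3}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold, and fix $a>0$ and $0<\epsilon\le\epsilon_0$. There is a constant $C$ such that, for $M\ge C/\epsilon^2$, the conclusion of Proposition~\ref{prop:2} holds with \eqref{chain}, \eqref{fast} in place of \eqref{coarse}. If all filters, including $Q$ and $Y$, start at zero, then
$$
|\hat\chi-\chi|\le2\epsilon\quad\text{for }t\ge2T,\qquad\quad
|\hat\chi-\chi|\le Ce^{-a(t-3T)/2}\quad\text{for }t\ge3T .
$$
\end{proposition}

\begin{proof}
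Assume first zero initial conditions. The signals $d_k^n:=y_k^n-n^\top(\lambda+Rq_k)$ satisfy
$$
\dot d_k^n=\alpha(d_{k-1}^n-d_k^n),\qquad d_k^n(0)=-n^\top\lambda(0)\qquad(k\ge1),
$$
and $d_0^n$ is the gap $d^n$ from the proof of Proposition~\ref{prop:1}. For negative times, extend $d^n$ by the constant $-n^\top\lambda(0)$ and $\bi$ by zero. Let $\varphi_k$ be the impulse response of $k$ cascaded filters $\alpha/(p+\alpha)$, where $p=d/dt$. Then, for $k\ge1$,
$$
d_k^n(t)=\int_0^\infty\varphi_k(r)\,d^n(t-r)\,dr,\qquad
q_k(t)=\int_0^\infty\varphi_k(r)\Big(\int_{t-r}^t\bi\Big)dr .
$$
The function $\varphi_k$ is a probability density with mean $k/\alpha\le T$ and standard deviation $\sqrt k/\alpha\le T/\sqrt M$.

Let $t\ge2T$ and $s_k:=t-k/\alpha\ge T$. The gap $d^n$ is bounded, and Lipschitz on $[0,\infty)$, so $|d^n(s)-d^n(s_k)|\le C|s-s_k|$ for all real $s$. Hence $|d_k^n(t)-d^n(s_k)|\le C/\sqrt M$. Arguing in the same way for $q_k$, and using \eqref{model},
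$$
\Big|q_k(t)-\int_{s_k}^t\bi\Big|+\Big|y_k^n(t)-h(n,\bi(s_k))-n^\top\!\int_{s_k}^t\bv\Big|\le\frac C{\sqrt M}.
$$
Up to errors of this size, \eqref{fast} evaluates \eqref{formR} and \eqref{formL} on a grid of step $T/M$. The expressions involved are Lipschitz in $s$ and $s'$, and the denominator is at least $q_{\min}$. So $|\bar\chi-\chi|\le C/\sqrt M\le\epsilon/2$ for $t\ge2T$.

Step 3 of the previous proof now applies with $t_1=2T$ and $t_2=3T$. In \eqref{rate} we have $|\xi(t_2)|\le C$, because $\xi(0)=0$ and $d\le C$. Other initial conditions add vanishing terms to the states of \eqref{chain}, so \eqref{entry} still holds for some $t_1$.
\end{proof}

\section{Scope and Sharpness of the Assumptions}
\label{sec5}

A flux map is \emph{rotation invariant} if $\Lambda(e^{J\phi}\bi,\theta+\phi)=e^{J\phi}\Lambda(\bi,\theta)$ for all $\phi$. This is the usual $dq$ model of a saturated machine, and it includes \eqref{lin}. Its torque is, up to a positive factor,
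$$
\tau(\bi,\theta):=\bi^\top J\Lambda(\bi,\theta).
$$

\subsection{When the assumptions hold}

\begin{proposition}
\label{prop:4}
{\bf (i)} For the unsaturated IPMSM \eqref{lin}, a point is exposed if and only if
\begin{equation}
\label{half}
\psi_m+2L_0i_d>0,\qquad\text{that is,}\qquad \bc(\theta)^\top\bx>\psi_m/2 .
\end{equation}
The normal is then the direction of $(\psi_m+L_0i_d)\,\bc(\theta)-L_0i_q\,J\bc(\theta)$.

\noindent{\bf (ii)} For any flux map the exposed points form an open set, on which $\kappa$ can be chosen locally constant. This set contains every nondegenerate MTPA point, meaning a point where $\partial_\theta\Lambda\ne0$, $\partial_\theta^2\tau<0$, and $\theta$ is the only maximizer of $\tau(\bi,\cdot)$. At such a point $\nu=-J\bi/|\bi|$.

\noindent{\bf (iii)} Let $\nu=\bc(\phi)$, with $\phi(t^-)=-\pi$ and $\phi(t^+)=0$, and let $\dot\phi$ be continuous and nonzero between these instants. Write $\bi/\dot\phi=b_1\nu+b_2J\nu$. Then, with extrema taken over this half-turn,
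\begin{equation}
\label{charge}
\int_{t^-}^{t^+}\bi_1\,ds\ \ge\ 2\min b_2-(\max b_1-\min b_1).
\end{equation}
\end{proposition}

\begin{proof}
(i) By rotation invariance take $\theta=0$, and identify $\rea^2$ with $\mathbb C$. Put $\zeta:=e^{\mathrm j\vartheta}$, $u:=L_0(i_d-\mathrm ji_q)$ and $m:=\psi_m+u$. Then
$$
\Lambda(\bi,\vartheta)=\tfrac12(L_d+L_q)\,\bi+\psi_m\zeta+\tfrac12u\zeta^2,\qquad \partial_\theta\Lambda(\bi,0)=\mathrm jm .
$$
So exposedness requires $m\ne0$ and $\nu=\pm m/|m|$. We have $\Lambda(\bi,0)-\Lambda(\bi,\vartheta)=m(1-\zeta)-\frac12u(1-\zeta)^2$. Since $(1-\zeta)^2=-\zeta|1-\zeta|^2$ and $\operatorname{Re}(1-\zeta)=\frac12|1-\zeta|^2$,
$$
\operatorname{Re}\big[\overline m\,(\Lambda(\bi,0)-\Lambda(\bi,\vartheta))\big]=\tfrac12|1-\zeta|^2\big(|m|^2+\operatorname{Re}(\overline mu\zeta)\big).
$$
The last factor ranges between $|m|(|m|-|u|)$ and $|m|(|m|+|u|)$. Thus \eqref{exposed} holds exactly when $\nu=m/|m|$ and $|m|>|u|$. Finally, $|m|^2-|u|^2=\psi_m(\psi_m+2L_0i_d)$.

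(ii) Inequality \eqref{exposed} says that $\theta$ is the only maximizer of $\nu^\top\Lambda(\bi,\cdot)$, with a negative second derivative. Move $(\bi,\theta)$ slightly and continue $\nu$ as a unit vector orthogonal to $\partial_\theta\Lambda$. Then $\theta$ remains a critical point, and the function changes little in $C^2$. So \eqref{exposed} persists with $\kappa/2$. The MTPA claim follows from $\tau=(-J\bi)^\top\Lambda$.

(iii) After a change of variable, the integral equals $\int_{-\pi}^0(b_1\cos\phi-b_2\sin\phi)\,d\phi$. The second term contributes at least $2\min b_2$. In the first we may subtract from $b_1$ the midpoint of its range, because $\cos\phi$ has zero integral. Its modulus is then at most $\max b_1-\min b_1$.
\end{proof}

Condition \eqref{half} holds for all currents with $L_0i_d\ge0$. This covers the MTPA and field-weakening operation of the unsaturated IPMSM, with no bound on $|L_0\bi|/\psi_m$. Under \eqref{half} we have $\nu^\top\bc(\theta)>0$, so a rotor sweep of $3\pi$ ensures Assumption~\ref{ass:3}(a) whatever the currents.

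In a steady state of \eqref{lin} at speed $\omega\ne0$, $b_1$ is constant and $b_2=(\psi_m+2L_0i_d)\,i_q/(\omega|m|)$. The integral in Assumption~\ref{ass:3}(b) equals $2b_2$. So the assumption holds if and only if $\omega\tau>0$, and \eqref{charge} gives the margin available in transients.

For a saturated machine kept at nondegenerate MTPA points, $b_1=0$ and $b_2=|\bi|/\dot\phi$. Assumption~\ref{ass:3} then holds for every load and speed profile such that $|\bi|$ and the angular velocity of $\bi$ are continuous and stay between positive bounds.

\subsection{Limits that apply to every observer}

Let $\Lambda$ be rotation invariant. The steady state $(e^{J\omega t}\bi,\theta+\omega t)$, with $\bi\ne0$, has voltage $\bv=R\bi+\omega J\lambda$. Suppose that another point $\lambda'$ of $\Gamma(\bi)$, with torque $\tau'$, satisfies $\bi^\top\lambda'=\bi^\top\lambda$. Then $\lambda'-\lambda=(\tau-\tau')J\bi/|\bi|^2$. The steady state through $\lambda'$ therefore has the same currents and voltages if its resistance is
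\begin{equation}
\label{twin}
R'=R+\omega\,(\tau-\tau')/|\bi|^2 .
\end{equation}

\begin{proposition}
\label{prop:5}
Consider the unsaturated IPMSM \eqref{lin}.

\noindent{\bf (i)} Every exposed steady state with $\omega\tau>0$ is indistinguishable from an exposed one with $\omega\tau<0$ and a larger resistance. So Assumption~\ref{ass:3}(b) cannot be omitted.

\noindent{\bf (ii)} Let $L_0\ne0$, $\omega>0$ and $0<\Delta<\psi_m/2$. There are four indistinguishable steady states at speed $\omega$, with distinct positive resistances and $\bc(\theta)^\top\bx\ge\psi_m/2-\Delta$. Two of them have positive mechanical power. So if the threshold in \eqref{half} is lowered, the bound two fails, and positive power no longer determines the position.
\end{proposition}

\begin{proof}
Here $\bi^\top\lambda=L_q|\bi|^2+i_d(\psi_m+L_0i_d)$ and $\tau=(\psi_m+L_0i_d)\,i_q$.

(i) Changing the sign of $i_q$ preserves $\bi^\top\lambda$ and \eqref{half}, and reverses $\tau$. Now apply \eqref{twin}. For $L_0=0$ this is the pair found in \cite{BERPRAtac}.

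(ii) Fix $\bi$ with $|L_0\bi|>\psi_m/2+\Delta$. There are four rotor angles with $L_0i_d=-\psi_m/2\pm\Delta$, two for each sign of $i_q$. At all of them $i_d(\psi_m+L_0i_d)=(\Delta^2-\psi_m^2/4)/L_0$, so $\bi^\top\lambda$ is the same. Their torques are $\pm\tau_1$ and $\pm\tau_2$ with $\tau_1>\tau_2>0$, since both $\psi_m+L_0i_d$ and $|i_q|$ are larger for the upper sign of $\Delta$. Give any resistance $R>0$ to the point of torque $\tau_1$, and apply \eqref{twin}.
\end{proof}

For other flux maps the least-resistance rule may remain valid at points that are not exposed. The last result determines where, when the current rotates steadily forward: the rule holds along all such motions precisely when it holds in steady state.

\begin{proposition}
\label{prop:6}
Let $\Lambda$ be rotation invariant, and let $\mathcal P$ be a compact, rotation invariant set of points $(\bi,\theta)$ with $\bi\ne0$. The following are equivalent.
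\begin{itemize}
\item[(a)] For all $(\bi,\theta)\in\mathcal P$ and $\vartheta\in\mathbb S$, the equality $\bi^\top\Lambda(\bi,\vartheta)=\bi^\top\Lambda(\bi,\theta)$ implies $\tau(\bi,\vartheta)\le\tau(\bi,\theta)$.
\item[(b)] Consider any trajectory of \eqref{model} in $\mathcal P$ on $[0,\infty)$ along which the angular velocity $\omega_i$ of $\bi$ is continuous and stays between positive bounds. Then every other solution $(\lambda',R')$ on $[0,\infty)$ has $R'>R$.
\end{itemize}
\end{proposition}

\begin{proof}
If (a) fails at some point, \eqref{twin} with a small $\omega>0$ gives a steady state in $\mathcal P$ and another solution with $0<R'<R$. So (b) fails.

Assume (a), and let $(\lambda',R')$ be a solution with $\rho:=R'-R\le0$. The difference $e:=\lambda'-\lambda$ is bounded. With $n:=\bi/|\bi|$, put $e_\parallel:=n^\top e$ and $e_\perp:=(Jn)^\top e$. Then
$$
\dot e_\parallel=\omega_ie_\perp-\rho|\bi|,\qquad \dot e_\perp=-\omega_ie_\parallel .
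$$
Since $\tau'-\tau=-|\bi|e_\perp$, condition (a) says that $e_\parallel=0$ implies $e_\perp\ge0$.

If $\rho=0$, then $e$ is constant. Were it nonzero, an instant with $Jn=-e/|e|$ would contradict (a). So the two solutions coincide.

If $\rho<0$, then $\dot e_\parallel>0$ at every zero of $e_\parallel$, so $e_\parallel$ eventually has a constant sign. Hence $e_\perp$ is eventually monotone and converges. It follows that $e_\parallel$ is integrable. It is also Lipschitz, so $e_\parallel\to0$. By (a) and the compactness of $\mathcal P\times\mathbb S$, the limit of $e_\perp$ is nonnegative. Thus $\liminf\dot e_\parallel\ge|\rho|\min_{\mathcal P}|\bi|>0$, which is impossible for a bounded function.
\end{proof}

\section{Conclusion}

Although a synchronous motor with unknown resistance is not observable, its ambiguity has a simple structure. A turning solution at exposed operating points is one of the two ends of a convex set, and motoring selects the lower end. This led to closed formulas for the flux and the resistance, and to observers that converge globally with an assignable asymptotic rate, for a known but otherwise general flux map.

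Several questions remain. Assumptions~\ref{ass:1}--\ref{ass:3} concern the actual motion, and we have not proved that they persist when the estimates are fed back to a controller. Proposition~\ref{prop:6} is an identifiability result, and we give no observer for points that are not exposed. The tuning bounds are sufficient but not optimized, and the designs have not been tested in simulation or experiment.

\end{document}
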